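# ACTIVE LEARNING OF SELF-CONCORDANT LIKE FUNCTIONS WITH BOUNDED LAPLACIAN AND ARBITRARILY MANY INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the condition $k\ll d$ can be relaxed when a self-concordant like function $f(x)=g(Ax)$, $A\in\mathbb R^{k\times d}$, is learned from point evaluations. We consider functions on the unit ball with Laplacian at most one and self-concordance parameter $M\ge1$. For all $2\le k\le d$ and all uniform errors $\delta\le 1/(100M^2)$, we determine the logarithm of the sampling complexity up to absolute constants. Its order stops growing with $k$ at $k\asymp e^M/(M^2\delta)$, and from there to $k=d$ it is $\log d+e^M/(M^4\delta)$. Thus no low-rank assumption is needed to avoid the curse of dimensionality, but the cost is then doubly exponential in $M$. For fixed $\delta<1/4$ and $k=d$, polynomial complexity has a sharp threshold at $M\sim\log\log d/(1-2\sqrt\delta)$. We also treat Gaussian sampling noise.

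***Index Terms***— Function learning, multi-index functions, self-concordance, lower bounds, tractability

## 1. INTRODUCTION

Uniform approximation of a function of $d$ variables generally takes exponentially many point values. Neither finite smoothness [1] nor convexity [2] prevents this. A standard remedy is the multi-index model $f(x)=g(Ax)$, in which $A$ has only $k\ll d$ rows: one estimates the row space of $A$, and then approximates a function of $k$ variables.

Fornasier *et al.* [3] carried out this program using compressive sensing, and Tyagi and Cevher [4] using low-rank matrix recovery. Both assume that the second moment matrix of $\nabla f$ on the sphere has $k$ eigenvalues of size at least $\alpha$. Mayer *et al.* [5] showed that smoothness alone is insufficient even when $k=1$. Our starting point is the work of Bogunovic *et al.* [6], who added the assumption that $g$ is *self-concordant like* [7] with a parameter $M$. Their noiseless sample count is polynomial in $d$, $k$ and $1/\alpha$, and does not depend on $M$.

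That count covers only the search for the subspace. The remaining $k$-variate interpolation uses a grid of size exponential in $k$, so the method is useful only for small $k$. We determine how much of this cost is necessary. With the Laplacian normalized to at most one, $2\le k\le d$, $M\ge1$ and $\delta\le1/(100M^2)$, the optimal total number $N$ of noiseless samples satisfies $\log N\asymp\log d+E$ for an explicit exponent $E$ (Theorem 3.1). In particular,

$$\log N\asymp\log d+\frac{e^M}{M^4\delta}\qquad\text{whenever}\qquad \frac{e^M}{M^2\delta}\le k\le d .$$

The upper bound is deterministic and needs no condition on $\alpha$. For fixed $M$ and $\delta$ it is $O(d^2)$, even if $k=d$. The lower bound holds for randomized adaptive algorithms, and the examples that force the term $E$ satisfy all three assumptions of [6].

Several of our ingredients are known. The Hessian trace is used as an effective dimension for zeroth-order *minimization* in [8]. Approximation by tangent planes is classical in fixed dimension [9]. We use a perceptron-type potential [10] and the block construction of polytopes that approximate a ball (see [11]). Perturbations hidden in spherical caps appear in [3, 5]. The new steps are a search tree that finds a dimension-free number of tangent planes, a refinement giving the exact dependence of the exponent on $M$, and matching self-concordant like examples.

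### 1.1. Problem Setup and Assumptions

Let $B$ be the closed Euclidean unit ball, and let $P_U$ denote the orthogonal projection onto a subspace $U$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Definition 1.1** A function $f$ that is $C^3$ near $B$ is *self-concordant like* with parameter $M$ if

$$|D^3f(x)[u,v,v]|\le M\|u\|\,D^2f(x)[v,v]\qquad\text{for all }x\in B\text{ and all }u,v.$$

We make the following assumptions:

1. $f(x)=g(Ax)$ for an unknown $g$ and an unknown row-orthonormal $A\in\mathbb R^{k\times d}$. This is vacuous when $k=d$.
2. $f$ is self-concordant like with parameter $M\ge1$. In particular, $f$ is convex.
3. $\operatorname{tr}\nabla^2f\le1$ on $B$.

A ball of radius $R$ and a trace bound $L$ reduce to this setting, with $(M,\delta)$ replaced by $(MR,\delta/(LR^2))$. The derivative bound $C_2$ of [6] gives $L\le kC_2$, but $L$ need not grow with $k$. For example, any average of logistic functions $\log(1+e^{\langle a_i,x\rangle})$ with $\|a_i\|\le1$ has $M=1$ and $L\le1/4$.

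An algorithm adaptively chooses points of $B$, possibly at random, and observes $f$ there with independent $\mathcal N(0,\sigma^2)$ noise. Let $N_\sigma=N_\sigma(d,k,M,\delta)$ be the least number of samples with which some algorithm achieves $\|f-\hat f\|_{L_\infty(B)}\le\delta$ with probability at least $2/3$, for every $f$ satisfying the assumptions.

To define the exponent, set

$$\Phi(t)=\frac{e^{Mt}-Mt-1}{M^2},\qquad k_*=\frac{\Phi(1)}{\delta},\qquad \bar k=\min\{k,k_*\}.$$

Let $r\in(0,1]$ solve $\Phi(r)=\bar k\delta$, and put

$$E=\bar k\left(\frac1{M^2}+\log\frac1{r(2-r)}\right). \tag{1}$$

Roughly, $r$ is the distance over which a curvature of $1/\bar k$ can grow into an error of $\delta$. We will often use

$$\frac{e^{Mt}}{4M^2}\le\Phi(t)\le\frac{e^{Mt}}{M^2}, \tag{2}$$

where the upper bound holds for $t\ge0$ and the lower bound for $Mt\ge1$.

## 2. SAMPLING SCHEME

We approximate $f$ by a maximum of tangent planes, using estimated Hessians to choose the points of tangency. This section uses only assumptions 2 and 3.

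### 2.1. Sampling Points

Write $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$.

**Lemma 2.1** *Let $y\in B$ and $\gamma\in(0,1]$. From $O(d^2)$ values of $f$ in $B$, each with error at most $\eta=c\gamma^3/(d^6M^2)$, one can compute an affine function $\hat\ell_y$ and a symmetric matrix $H_y$ such that*

$$\|\hat\ell_y-\ell_y\|_{L_\infty(B)}\le\gamma,\qquad \nabla^2f(y)\preceq H_y\preceq\nabla^2f(y)+\frac\gamma dI .$$

*In particular, $\operatorname{tr}H_y\le2$.*

*Proof.* For $\tau\in(0,1)$, interpolate the values at the points $(1-\tau)y+\frac\tau2(a+b)$, $a,b\in\{0,e_1,\dots,e_d\}$, by a quadratic. These points lie in $B$, within $2\tau$ of $y$. Since $|D^3f[u,u,u]|\le M\|u\|^3$, the function $f$ differs there from its Taylor quadratic at $y$ by at most $2M\tau^3$.

The coefficients of the interpolant are given by first and second differences. Hence its value, gradient and Hessian at $y$ have errors of norm at most $Cd(M\tau+\eta/\tau^2)$. For $\tau=c\gamma/(d^2M)$ and $\eta\le M\tau^3$, this is at most $\gamma/(4d)$. Take the tangent plane of the interpolant at $y$, and its Hessian plus $\gamma I/(4d)$. ∎

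We call this operation a *probe* at $y$.

### 2.2. Formulation of a Covering Problem

Write $\|v\|_y^2=v^T\nabla^2f(y)v$ and $G_y=f-\ell_y\ge0$. Integrating Definition 1.1 along a segment gives the standard estimate (cf. [7])

$$\|v\|_x^2\le e^{M\|x-y\|}\|v\|_y^2\qquad(x,y\in B). \tag{3}$$

Consequently, if $y,y+z\in B$ and $\|z\|\le\rho$, then

$$G_y(y+z)=\int_0^1(1-t)\|z\|^2_{y+tz}\,dt\le\frac{\Phi(\rho)}{\rho^2}\|z\|_y^2\le e^{M\rho}\|z\|_y^2. \tag{4}$$

Suppose that $\|z\|\le1$, and let $\phi(t)=G_y(y+tz)$. By (3), $\phi''/\Phi''$ is nonincreasing. Both functions vanish at zero together with their first derivatives, so two applications of the monotone form of l'Hôpital's rule show that $\phi/\Phi$ is nonincreasing. With (2), this gives

$$G_y(y+z)\le4e^{M/2}\,G_y(y+z/2)\qquad(M\ge2,\ \|z\|\le1). \tag{5}$$

We say that a set $Y$ of probed points *serves* $x$ if $G_y(x)\le\delta$ for some $y\in Y$. If $Y$ serves every point of $B$, then

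$$\Big\|f-\Big(\max_{y\in Y}\hat\ell_y+\frac\delta2\Big)\Big\|_{L_\infty(B)}\le\frac\delta2+\gamma. \tag{6}$$

For each subspace $U$, fix a $\frac12$-net $\mathcal S(U)$ of its unit sphere with at most $5^{\dim U}$ points. If $U\neq\{0\}$, then for every $z$,

$$\max_{\nu\in\mathcal S(U)}\langle\nu,z\rangle\ge\tfrac78\|P_Uz\|. \tag{7}$$

**Proposition 2.1** *Let $y_0\in B$ and $\rho,\epsilon>0$. One can probe a set $Y$ of at most $2\cdot10^{4\rho^2/\epsilon}$ points such that every $x\in B$ with $\|x-y_0\|\le\rho$ has some $y\in Y$ satisfying*

$$\|x-y\|\le\rho,\qquad(x-y)^TH_y(x-y)\le\epsilon .$$

*Proof.* Put $J=4\rho^2/\epsilon$. We build a tree whose root $y_0$ has weight zero. At a node $y$ of weight $w$, probe $y$ and let $T_j$ be the span of the top $j$ eigenvectors of $H_y$. For every $j\ge1$ with $w+j\le J$ and every $\nu\in\mathcal S(T_j)$, create a child of weight $w+j$ at the point of $B$ nearest to

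$$y+\tfrac12\sqrt{j\epsilon}\,\nu .$$

An integer $w\ge1$ has $2^{w-1}$ compositions, so at most $2^{w-1}5^w$ nodes have weight $w$. Summing over $w\le J$ gives the size bound.

Given $x$, choose a node of largest weight $w$ among those satisfying $\|x-y\|^2\le\rho^2-w\epsilon/4$. The root is one such node. Let $z=x-y$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H_y$, with $\lambda_{d+1}=0$. Then

$$z^TH_yz=\sum_j(\lambda_j-\lambda_{j+1})\|P_{T_j}z\|^2,\qquad\sum_j(\lambda_j-\lambda_{j+1})\,j=\operatorname{tr}H_y\le2 .$$

If $z^TH_yz>\epsilon$, some $j$ therefore has $\|P_{T_j}z\|^2>j\epsilon/2$. By (7), some $\nu\in\mathcal S(T_j)$ has $\langle\nu,z\rangle\ge\frac12\sqrt{j\epsilon}$. The corresponding point $y'$ satisfies

$$\|x-y'\|^2\le\|z\|^2-j\epsilon/4\le\rho^2-(w+j)\epsilon/4 .$$

This forces $w+j\le J$, so $y'$ is a node. That contradicts the choice of $y$. ∎

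Taking $\epsilon=\delta\rho^2/\Phi(\rho)$ and applying (4), we obtain the following.

**Corollary 2.1** *All points of $B$ within distance $\rho$ of a given $y_0\in B$ can be served using at most $2\cdot10^{4\Phi(\rho)/\delta}$ probes.*

## 3. NOISELESS OBSERVATIONS

In Sections 3.1–3.3 we assume that $2\le k\le d$ and $0<\delta\le1/(100M^2)$. Corollary 2.1 with $\rho=1$ already gives the dimension-free exponent $O(k_*)$. We improve this to $O(E)$, and then show that no further improvement is possible.

### 3.1. Subspace Approximation

Set $\gamma=\delta^2e^{-M}/100$ and probe the origin. Let $V$ be spanned by the gradient of $\hat\ell_0$ and the top $k$ eigenvectors of $H_0$.

**Lemma 3.1** *For every $x\in B$, we have $|f(x)-f(P_Vx)|\le\delta/5$.*

*Proof.* Let $v=x-P_Vx$. Since $\nabla^2f(0)$ has rank at most $k$, Lemma 2.1 gives $\|v\|_0^2\le\gamma$. It also gives $|\langle\nabla f(0),v\rangle|\le\gamma$. By Cauchy–Schwarz and (3), every $\xi\in B$ satisfies

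$$|\langle\nabla f(\xi),v\rangle|\le\gamma+\int_0^1\|\xi\|_{t\xi}\|v\|_{t\xi}\,dt\le\gamma+\sqrt{\gamma e^M}\le\delta/5.$$

Integrate along the segment from $P_Vx$ to $x$. ∎

The restriction of $f$ to $V$ satisfies assumptions 2 and 3. By (6) and Lemma 3.1, it suffices to serve the unit ball of $V$. We therefore work in dimension at most $k+1$ until the end of Section 3.2.

If $k<k_*$, apply Corollary 2.1 with $\rho=r$ at each point of an $r$-net of $B$ of size at most $(3/r)^{k+1}$. If $k\ge k_*$, then $r=1$, and we apply it only at the origin. In both cases the number of probes is at most

$$\exp\big(C\bar k\log(3/r)\big). \tag{8}$$

Fix $\kappa=10^{-3}$ and a sufficiently large absolute constant $M_0$. The bound (8) is at most $e^{CE}$ unless

$$M\ge M_0\qquad\text{and}\qquad r\ge1-\kappa/8. \tag{9}$$

### 3.2. Refinement for Large $M$

Assume (9), and put $\epsilon=\delta e^{-(1-\kappa)M}$. By (2), for $M_0$ large enough,

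$$E\ge\frac{\Phi(r)}{M^2\delta}\ge\frac1\epsilon\ge\max\Big\{M,\frac{\Phi(1-\kappa)}{\delta}\Big\}. \tag{10}$$

Thus a ball of radius $1-\kappa$ can be served with $e^{CE}$ probes. We will find $e^{CE}$ centers, called *anchors*, whose balls of this radius contain every point not otherwise served.

First apply Proposition 2.1 with $y_0=0$, $\rho=1$ and this $\epsilon$. It gives a set $Y$ of size at most $e^{CE}$. Declare $y$ and $y/2$ to be anchors for each $y\in Y$.

Given $x\in B$, take the point $y$ provided by the proposition, and let $z=x-y$. If $\|z\|\le1-\kappa$, the anchor $y$ suffices. If $\|y\|>1/4$, the anchor $y/2$ suffices, because

$$\|x-y/2\|^2=\tfrac12\|x\|^2+\tfrac12\|z\|^2-\tfrac14\|y\|^2\le1-\tfrac1{64}.$$

It remains to treat each $y\in Y$ with $\|y\|\le1/4$. Fix one, and call $z$ *unresolved* if

$$y+z\in B,\qquad1-\kappa\le\|z\|\le1,\qquad z^TH_yz\le\epsilon,\qquad G_y(y+z)>\delta .$$

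Let $W$ be spanned by the eigenvectors of $H_y$ with eigenvalue at most $\epsilon/\kappa$. An unresolved $z$ has $\|z-P_Wz\|^2\le\kappa$, and hence $\|P_Wz\|^2\ge1-3\kappa$. We say that a subspace $U\subseteq W$ *captures* $z$ if $\|P_Uz\|^2\ge1/2$.

For an integer $i\ge0$, set

$$n_i=\frac{2e^{M-i}}{\kappa M^2\delta}.$$

For $q\in W\cap\kappa B$, let $U_i(q)\subseteq W$ be spanned by the eigenvectors of $P_WH_{y+q}P_W$ with eigenvalue greater than $2/n_i$. This subspace costs one probe, and its dimension is at most $n_i$ by the trace bound.

The next lemma shows that moving $i/M$ toward the target reduces the dimension to be searched by a factor $e^i$. The shifted point need only lie in the convex hull of the probes.

**Lemma 3.2** *Let $z$ be unresolved and let $Q\subset W\cap\kappa B$ be finite. Suppose that some $h\in\operatorname{conv}Q$ satisfies $\|z/2-h\|\le1/2-i/M$. Then $U_i(q)$ captures $z$ for some $q\in Q$.*

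*Proof.* Suppose not, and fix $q\in Q$. Put $w=z/2-h$. Let $v$ be the projection of $w$ onto $W\cap U_i(q)^\perp$, and let $u=w-v$. The projection of $z$ onto this subspace has squared norm at least $1/2-3\kappa\ge4/9$. Since $\|w\|\le1/2$ and $u\perp v$,

$$\|v\|\ge\tfrac13-\kappa\ge0.3,\qquad\|u\|\le0.4 .$$

Let $p=y+q+u$. For $|t|\le1$ we have $\|p+tv\|\le\frac14+\kappa+\frac12<1$. As $G_y(p-v)\ge0$, the formula for a second difference gives

$$G_y(p+v)\le2G_y(p)+\int_{-1}^1(1-|t|)\,\|v\|^2_{p+tv}\,dt. \tag{11}$$

For the first term, write $q+u=z/2+(q-h-v)$. The vector in parentheses lies in $W\cap B$, so $\|q+u\|_y^2\le C\epsilon$. By (4) and $M\ge M_0$,

$$2G_y(p)\le C\epsilon\, e^{(0.4+\kappa)M}=C\delta e^{-(0.6-2\kappa)M}\le\tfrac18\delta e^{-M/2}.$$

For the second term, the identity $\|u+tv\|^2=\|w\|^2-(1-t^2)\|v\|^2$ and the bound $\|w\|\le 1/2$ imply

$$\|u+tv\|\le\|w\|-(1-t^2)\|v\|^2\le\frac12-\frac iM-0.09(1-|t|).$$

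Moreover, $\|v\|_{y+q}^2\le(2/n_i)\|v\|^2\le1/(2n_i)$. Applying (3) from the point $y+q$, we bound the integral in (11) by

$$\frac{e^{M/2-i}}{2n_i}\cdot\frac2{(0.09M)^2}=\frac{\kappa\,\delta e^{-M/2}}{2(0.09)^2}\le\tfrac18\delta e^{-M/2}.$$

Hence $G_y(y+q+w)\le\frac14\delta e^{-M/2}$ for every $q\in Q$. By convexity, the same bound holds at $y+h+w=y+z/2$. Now (5) gives $G_y(y+z)\le\delta$, a contradiction. ∎

**Proposition 3.1** *Under (9), all of $B$ can be served using at most $e^{CE}$ probes.*

*Proof.* Let $i_0=\lfloor M(1-r)\rfloor$ and $i_1=i_0+\lceil2\log M\rceil$. By (9), $i_1\le\kappa M/4$, and by (2), $2\bar k\le n_{i_0}\le C\bar k$. For $i_0\le i\le i_1$, we construct a list $\mathcal L_i$ of subspaces of $W$, each of dimension at most $n_i$, such that every unresolved $z$ is captured by some member.

If $k<k_*$, start with $\mathcal L_{i_0}=\{W\}$, noting that $\dim W\le k+1\le n_{i_0}$. Otherwise $i_0=0$, and Lemma 3.2 with $Q=\{0\}$ lets us take $\mathcal L_0=\{U_0(0)\}$.

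To pass from $i-1$ to $i$, set $t=2i/M\le\kappa/2$ and $b=\lfloor(\kappa/(2t))^2\rfloor\ge1$. Split each $U\in\mathcal L_{i-1}$ into at most $b$ orthogonal blocks of dimension at most $\lceil n_{i-1}/b\rceil$. Let $Q(U)$ be the union of the nets of these blocks, scaled by $\kappa$, and define

$$\mathcal L_i=\{U_i(q):\ q\in Q(U),\ U\in\mathcal L_{i-1}\}.$$

Every unit vector of $U$ has a projection of norm at least $b^{-1/2}$ onto some block. By (7), the support function of $Q(U)$ is at least $\frac78\kappa b^{-1/2}\ge t$ on the unit sphere of $U$. Hence $\operatorname{conv}Q(U)\supseteq U\cap tB$. If $U$ captures $z$, then $h=tP_Uz/\|P_Uz\|$ satisfies

$$\|z/2-h\|^2\le\frac14-\frac t{\sqrt2}+t^2\le\Big(\frac12-\frac t2\Big)^2 .$$

Since $t/2=i/M$, Lemma 3.2 shows that $\mathcal L_i$ has the required property.

We have $|Q(U)|\le b\,5^{\lceil n_{i-1}/b\rceil}\le\exp\big(C\log M+Cn_ii^2/M^2\big)$. The list sizes and the number of probes thus have logarithms at most

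$$C\log^2M+\frac{C\bar k}{M^2}\sum_{j\ge1}e^{-j}(i_0+j)^2\le C\log^2M+C\bar k\Big((1-r)^2+\frac1{M^2}\Big)\le CE .$$

The last step uses (10) and $(1-r)^2\le\log\frac1{r(2-r)}$.

Finally, each $U\in\mathcal L_{i_1}$ has dimension at most $C\bar k/M^2\le CE$. Declare all the points $y+\nu/2$ with $\nu\in\mathcal S(U)$ to be anchors. If $U$ captures $z$, then (7) gives a $\nu$ with

$$\|z-\nu/2\|^2\le1-\frac7{8\sqrt2}+\frac14<(1-\kappa)^2 .$$

Repeating this for all $y$ produces at most $e^{CE}$ anchors. Every point not served by $Y$ is within $1-\kappa$ of one of them, so Corollary 2.1 and (10) complete the proof. ∎

### 3.3. Lower Bound

Self-concordance does not let curvature emerge from zero. Our examples therefore spend part of the trace on a weak quadratic in $m$ variables, and let the curvature grow from this level inside a hidden cap.

**Lemma 3.3** *Let $\omega$ be a nondecreasing $C^1$ function with $\omega=1$ on $(-\infty,0]$ and $\omega'\le M\omega$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''=\omega-1$. Suppose that an integer $2\le m\le k$ and numbers $a>0$, $s\in(0,1]$ satisfy*

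$$a\big(m-1+\omega(s)\big)\le1,\qquad a\psi(s)>2\delta. \tag{12}$$

*Then $N_0\ge\frac13\big(s(2-s)\big)^{-(m-1)/2}$. This holds for any $\delta>0$.*

*Proof.* Let $P$ project onto the first $m$ coordinates. For a unit vector $\theta$ in its range, define

$$f_0(x)=\frac a2\|Px\|^2,\qquad f_\theta(x)=f_0(x)+a\psi\big(\langle\theta,x\rangle-1+s\big).$$

With $\omega$ evaluated at $\langle\theta,x\rangle-1+s$, we have

$$D^2f_\theta[v,v]\ge a\omega\langle\theta,v\rangle^2,\qquad D^3f_\theta[u,v,v]=a\omega'\langle\theta,u\rangle\langle\theta,v\rangle^2 .$$

This gives assumption 2, and (12) gives assumption 3. The function $f_0$ also satisfies both. Since $f_\theta(\theta)-f_0(\theta)>2\delta$, no output is accurate for both functions.

Draw $\theta$ uniformly. For any fixed $x\in B$,

$$\mathbb P\big(f_\theta(x)\ne f_0(x)\big)\le\mathbb P(\theta_1>1-s)\le\big(s(2-s)\big)^{(m-1)/2}=:p. \tag{13}$$

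This is the usual cap estimate: with $\cos\varphi=1-s$, substitute $\sin t=\sin\varphi\sin t'$ in $\int_0^\varphi\sin^{m-2}t\,dt$ and use $dt\le\sin\varphi\,dt'$.

Run an $n$-sample algorithm on $f_0$ and $f_\theta$ with the same random seed. The points chosen for $f_0$ are independent of $\theta$, so the two runs coincide with probability at least $1-np$. When they coincide, at least one fails. Hence $1-np\le2/3$. ∎

**Proposition 3.2** *We have $N_0\ge d+1$ and $\log N_0\ge cE$.*

*Proof.* All affine functions satisfy the assumptions. Give their $d+1$ coefficients independent $\mathcal N(0,T^2)$ laws. After $d$ adaptive exact samples, the conditional law is Gaussian with variance $T^2$ in some direction. The success probability tends to zero as $T\to\infty$, so $N_0\ge d+1\ge3$ for every $\delta$. It now suffices to prove $\log N_0\ge cE-C$.

For $t\ge0$, take

$$\omega(t)=\cosh Mt,\qquad\psi(t)=\frac{\cosh Mt-1}{M^2}-\frac{t^2}2 .$$

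Given $m\ge2$, let $a=1/(2m)$ and define $s>0$ by $\psi(s)=6m\delta$. The inequality $\cosh x-1\ge x^2/2+x^4/24\ge x^2-3/2$ gives $\omega(s)-1\le2M^2\psi(s)+3/2$. Therefore

$$a\big(m-1+\omega(s)\big)\le\tfrac78+6M^2\delta<\tfrac{15}{16},\qquad a\psi(s)=3\delta. \tag{14}$$

So Lemma 3.3 applies whenever $m\le k$ and $s\le1$.

*Case 1: $r\le8^{-4}$.* Here $\bar k=k$, and we take $m=k$. We have

$$M^2\psi(4\sqrt r)=\sum_{j\ge2}\frac{(16M^2r)^j}{(2j)!}\ge12\sum_{j\ge1}\frac{(Mr)^{2j}}{(2j)!}\ge6M^2\Phi(r).$$

In the first inequality, the term $j=2$ on the left covers $j=1,2$ on the right, and the other terms compare one by one. The second inequality follows from $e^{-x}\ge1-x$. Thus $s\le4\sqrt r$, and $s(2-s)\le r^{1/4}$. Lemma 3.3 gives

$$\log(3N_0)\ge\frac{k-1}8\log\frac1r\ge cE .$$

*Case 2: $r>8^{-4}$.* Now $E\le C\bar k(1-r+1/M)^2$. Put $s'=r(1-1/(2M))$. Then $Ms'\ge8^{-4}/2$ and $M(r-s')\le1/2$, so

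$$\psi(s')\ge\frac{ce^{Ms'}}{M^2}\ge6c_1\Phi(r)=6c_1\bar k\delta$$

for an absolute constant $c_1\in(0,1]$. Take $m=\lfloor c_1\bar k\rfloor$. If $m<2$, then $E\le C$ and there is nothing to prove. Otherwise $s\le s'$, and hence $1-s\ge\frac12(1-r+1/M)$. Lemma 3.3 gives

$$\log(3N_0)\ge\frac{m-1}2(1-s)^2\ge cE. \qquad∎$$

These examples can be placed in the class of [6]. By (14), we may add $\frac1{32k}\sum_{m<i\le k}x_i^2$ to each of them without violating assumption 3. Their derivatives of order at most two are then bounded by one on $B$. The quadratic part has $k$ Hessian eigenvalues of size at least $1/(16k)$. By rotational symmetry, the cap adds a nonnegative multiple of $\theta\theta^T$ to the second moment matrix of the gradient on any centered sphere in $B$. After rescaling to the domain of [6], their conditioning assumption therefore holds with $\alpha\ge c/(k^2d)$.

### 3.4. Function Approximation

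Lemmas 2.1 and 3.1, the bounds (6) and (8), and Propositions 3.1 and 3.2 together prove the main result.

**Theorem 3.1** *Let $2\le k\le d$, $M\ge1$ and $0<\delta\le1/(100M^2)$. Under assumptions 1–3, with $E$ as in (1),*

$$\max\{d+1,\ e^{cE}\}\le N_0(d,k,M,\delta)\le Cd^2e^{CE}.$$

*In particular, $\log N_0\asymp\log d+E$. The upper bound is attained by a deterministic algorithm whose output is a maximum of affine functions.*

For fixed $M$, the exponent $E$ is of order $k\log(1+1/(k\delta))$. It grows almost linearly in $k$ at first, and levels off at order $1/\delta$. For arbitrary $M\ge1$ and $k\ge k_*$, we have $E=k_*/M^2\asymp e^M/(M^4\delta)$.

If $\delta$ is fixed while $M$ grows, the condition $\delta\le1/(100M^2)$ eventually fails. The curvature inside a cap then reaches the trace bound before the error reaches $\delta$, and the exponent changes.

**Theorem 3.2** *Fix $\delta\in(0,1/4)$ and $\mu>0$, and put $\beta_*=1-2\sqrt\delta$. Let $k=d\to\infty$ and $M=\mu\log\log d$. Under assumptions 2 and 3,*

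$$\log N_0=(\log d)^{\max\{1,\,\mu\beta_*\}+o(1)} .$$

*If $\mu\beta_*<1$, then $N_0\le d^{2+o(1)}$. If $\mu\beta_*>1$, then $N_0$ is superpolynomial in $d$.*

*Proof.* For the upper bound, fix $\beta\in(\beta_*,1)$. Apply Proposition 2.1 with $y_0=0$, $\rho=1$ and $\epsilon=e^{-\beta M}$. By (3), (4) and assumption 3, every $x\in B$ has some $y\in Y$ with

$$G_y(x)\le\int_0^1(1-t)\min\{1,e^{M(t-\beta)}\}\,dt\le\frac1M+\frac{(1-\beta)^2}2 .$$

For a small fixed $\gamma>0$ and all large $M$, this is at most $2\delta-2\gamma$. Then $\max_{y\in Y}\hat\ell_y+\delta-\gamma$ has error at most $\delta$, so $N_0\le Cd^2\exp(Ce^{\beta M})$.

For the lower bound, fix $\beta\in(0,\beta_*)$ and a small $\zeta>0$. Let $\chi$ be a nondecreasing $C^1$ function with $\chi'\le1$ that equals $0$ on $(-\infty,0]$ and $\beta$ on $[\beta+\zeta,\infty)$. In Lemma 3.3, take

$$\omega=e^{M\chi},\qquad a=(1-\zeta)e^{-\beta M},\qquad m=\lfloor\zeta e^{\beta M}\rfloor,\qquad s=1-\zeta .$$

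Then $a(m+\omega(s))\le1$, and $2\le m\le d$ for large $d$. If $\zeta$ is small enough, then for large $d$ we also have

$$a\psi(s)\ge\tfrac12(1-\zeta-a)(1-\beta-2\zeta)^2>2\delta .$$

Thus $\log(3N_0)\ge(m-1)\zeta^2/2$. To finish, use $N_0\ge d+1$ and $e^{\beta M}=(\log d)^{\mu\beta}$, and let $\beta\to\beta_*$ in both bounds. ∎

## 4. NOISY OBSERVATIONS

Our scheme uses the samples only through Lemma 2.1, which tolerates small errors. Gaussian noise can therefore be handled by averaging. This adds one term to the exponent, and that term is necessary.

**Theorem 4.1** *Under the conditions of Theorem 3.1, suppose also that $M\le d$. With noise variance one,*

$$\log N_1\asymp\log d+E+M .$$

*Proof.* The noiseless scheme requests at most $n=Cd^2e^{CE}$ values, each to an accuracy $\eta$ with

$$\log(1/\eta)\le C\big(\log d+M+\log(1/\delta)\big).$$

Average $\lceil C\eta^{-2}\log(2n)\rceil$ samples for each value, and stop if more than $n$ values are requested. With probability at least $2/3$, all the averages are accurate.

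The upper bound follows once we check that $\log(1/\delta)\le C(\log d+E)$. This is immediate if $k\ge\delta^{-1/2}$. Otherwise $r^2/2\le\Phi(r)\le\delta^{1/2}$, and (1) gives $E\ge\frac14\log(1/\delta)-C$.

For the lower bound, $N_1\ge N_0$ because noise can be simulated. To obtain the term $M$, compare $f_0=0$ with

$$f_\theta(x)=3\delta e^{M(\langle\theta,x\rangle-1)},\qquad\theta\in\mathbb S^{d-1}.$$

These functions satisfy the assumptions, and $f_\theta(\theta)=3\delta$. The laws $P_0,P_\theta$ of the transcript of a successful algorithm are thus at total variation distance at least $1/3$. If the algorithm samples at $x_1,\dots,x_n$, Pinsker's inequality gives

$$\frac29\le\operatorname{KL}(P_0\|P_\theta)=\frac12\sum_{t=1}^n\mathbb E_0f_\theta(x_t)^2 .$$

Average over a uniform $\theta$, splitting according to whether $\langle\theta,x_t\rangle\le1/2$. By the cap estimate in (13), each summand averages to at most $e^{-M}+(3/4)^{(d-1)/2}\le2e^{-cM}$. Hence $N_1\ge\frac29e^{cM}$, and Theorem 3.1 supplies the other two terms. ∎

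When $k\ge k_*$ we have $M\le CE$, so the noise does not change the order of the exponent.

## 5. CONCLUSIONS

For self-concordant like functions with bounded Laplacian, the restriction $k\ll d$ in [6] can be removed entirely: for fixed $M$ and $\delta$, $O(d^2)$ noiseless samples suffice for every $k$. The parameter $M$ allows much less freedom. At full rank and fixed accuracy, it can grow only as fast as $\log\log d$ before the complexity becomes superpolynomial, and we have found the exact leading constant. Theorems 3.1 and 4.1 are sharp for the logarithm of the complexity up to absolute factors. They do not determine those factors or the optimal power of $d$.
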